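# Convergence of a universal method with an inexact oracle by counting steps

Claude

*Autonomous unpublished manuscript*

A short proof is given of the complexity bound for universal gradient methods with an inexact oracle that is used in computing equilibria of multistage transport models. The method projects onto half-spaces containing a solution. Few of these projections can be long, and each short one lowers the best value found by a fixed amount. Counting the two kinds of steps gives the number of iterations and the permissible oracle error together.

**Keywords:** universal method, intermediate gradient method, inexact oracle, Hölder continuous gradient, level method, Bregman projection.

## 1. Introduction

Gasnikov et al. [1] reduce the computation of equilibria in multistage transport models to a problem

$$f_*=f(y_*)=\min_{y\in Q}f(y),\tag{1}$$

in which the convex function $f$ and its gradient are available only approximately. Here $Q$ is a simple closed convex set, possibly unbounded, in a finite-dimensional space $E$ with an arbitrary norm. Their Theorem 1 asserts that for each $p\in[0,1]$ there is a method that solves (1) to a prescribed accuracy $\varepsilon$ in

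$$N_p(\varepsilon)=O\left(\inf_{\nu\in[0,1]}\left(\frac{L_\nu R^{1+\nu}}{\varepsilon}\right)^{\frac{2}{1+2p\nu+\nu}}\right)\ \text{iterations, if}\quad \delta\le O\left(\frac{\varepsilon}{N_p(\varepsilon)^p}\right).\tag{2}$$

In this formula $L_\nu$ is the Hölder constant of the gradient, $R$ is the distance from the starting point to $y_*$, and $\delta$ is the oracle error. The only tuning parameter of the method is $p$.¹

The result joins the inexact oracle of [2], the universal methods of [3] and the intermediate methods of [4]. In [1] it is supported by references. A detailed proof is due to Kamzolov, Dvurechensky and Gasnikov (see Theorem 3.1, Lemma 4.1 and Theorem 4.2 in [5]). That proof replaces the Hölder bound by a quadratic one and finds its constant by backtracking. It then carries an estimate sequence, with three sequences of weights and an accumulated error, through an induction. Finally it checks the compatibility of the weights and estimates their growth.

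In this paper we prove (2) with none of these tools and with no Lyapunov function in their place. The oracle error is absorbed within a single step, so it is never summed. Unlike the method of [5], ours needs neither an initial guess of $L_\nu$ nor the value of $\delta$.

The components of the method are known. Projection onto a level set of a linearization is Polyak's step [6]. Placing the level a fixed distance below the best value goes back to Brännlund, and to Goffin and Kiwiel [7]. The three-point step that keeps the better point comes from Lan's accelerated level methods [8]; for a recent parameter-free development with an exact oracle, see [9]. Geometric scales of target decreases are used, for example, in [10]. Loginov et al. (Proposition 3.2 in [11]) separate long and short moves in an accelerated level method with known constants, and treat the short moves by a weighted energy inequality. A related reduction to movement bounds appears in [12]. What we add is that, with a constant mixing coefficient and a level that follows the best value, counting alone proves all of (2).

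The paper is organized as follows. Section 2 contains the counting argument, which reduces a bound on the residual by a factor of four. Section 3 obtains the theorem from it by induction. Section 4 comments on the implementation.

---

¹ As in [3, 5], the required accuracy $\varepsilon$ is given to the method as part of the problem, and iteration counts are rounded up.

## 2. Descent by projections onto level sets

Fix a starting point $y_0\in Q$ and a differentiable prox-function $d$ that is 1-strongly convex on $Q$.² Put

$$V(u,z)=d(u)-d(z)-\langle\nabla d(z),u-z\rangle\ge\tfrac12\|u-z\|^2,\qquad R^2=2V(y_*,y_0).$$

In the Euclidean case $R=\|y_*-y_0\|$.

**Definition 1.** *At a point $x\in Q$ the oracle returns a pair $(F(x),G(x))$ such that the affine function $\ell_x(u)=F(x)+\langle G(x),u-x\rangle$ satisfies*

$$0\le f(u)-\ell_x(u)\le L_\nu\|u-x\|^{1+\nu}+\delta\qquad\text{for all }u\in Q.\tag{3}$$

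Below, $\nu\in[0,1]$ is any exponent for which (3) holds with $L_\nu<\infty$. Taking $u=x$ gives

$$F(x)\le f(x)\le F(x)+\delta.\tag{4}$$

An exact Hölder continuous (sub)gradient satisfies (3) with $\delta=0$, since by convexity $f(u)-\ell_x(u)\le\langle\nabla f(u)-\nabla f(x),u-x\rangle$. The $(\delta,L)$-oracle of [1, 2] is the case $\nu=1$, $L_1=L/2$.

For $c>\inf_Q\ell_x$ define the projection

$$P(z;\ell_x,c)=\arg\min\{V(u,z):\ u\in Q,\ \ell_x(u)\le c\}.$$

For other $c$ we regard it as undefined. This projection is an ordinary mirror gradient step with a particular step size (see Section 4). We need only its Pythagorean inequality.

**Proposition 1.** *If $c>f_*$, then $z'=P(z;\ell_x,c)$ is defined and*

$$\|z'-z\|^2\le 2V(y_*,z)-2V(y_*,z').$$

**Proof.** Since $\ell_x(y_*)\le f_*<c$, the projection is defined and $y_*$ is feasible for it. The optimality condition at $z'$ gives

$$0\le\langle\nabla d(z')-\nabla d(z),y_*-z'\rangle=V(y_*,z)-V(y_*,z')-V(z',z).$$

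It remains to use $2V(z',z)\ge\|z'-z\|^2$. ●

Let $n\ge1$ be an integer and let $\eta>0$. The following procedure improves a given point $y\in Q$. The value $F(y)$ is always stored together with $y$.

**Stage $(n,\eta)$.** Set $\tau=n^{-p}$ and $z=y_0$. Repeat the following step $7n$ times, ending early if the projection is undefined. Compute

$$x=(1-\tau)y+\tau z,\qquad z'=P\big(z;\ell_x,F(y)-\eta\big),\qquad w=(1-\tau)y+\tau z'.\tag{5}$$

Replace $z$ by $z'$. If $F(w)<F(y)$, also replace $y$ by $w$.

Put $\gamma=(1+2p\nu+\nu)/2\le2$, and call the pair $(n,\eta)$ *admissible* if

$$L_\nu R^{1+\nu}n^{-\gamma}+2\delta n^p\le\eta/2.\tag{6}$$

This condition is used only in the analysis. Since $(p+\frac12)(1+\nu)=p+\gamma$, multiplication by $\tau$ turns it into

$$L_\nu\left(\tau R/\sqrt n\right)^{1+\nu}+2\delta\le\tau\eta/2.\tag{7}$$

**Proposition 2.** *Let $(n,\eta)$ be admissible. If the stage begins with $F(y)\le f_*+4\eta$, then it ends with $F(y)\le f_*+\eta$.*

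**Proof.** Suppose not. As $F(y)$ never increases, $F(y)-\eta>f_*$ throughout the stage. By Proposition 1 all $7n$ steps are made, and

$$\sum\|z'-z\|^2\le 2V(y_*,y_0)=R^2.$$

Hence at most $n$ steps have $\|z'-z\|>R/\sqrt n$. Call the remaining steps *short*. There are at least $6n$ of them.

At every step $\ell_x(y)\le f(y)\le F(y)+\delta$ and $\ell_x(z')\le F(y)-\eta$, so

$$\ell_x(w)=(1-\tau)\ell_x(y)+\tau\ell_x(z')\le F(y)-\tau\eta+\delta.$$

At a short step $\|w-x\|=\tau\|z'-z\|\le\tau R/\sqrt n$. Therefore (4), (3) and (7) give

$$F(w)\le f(w)\le\ell_x(w)+L_\nu\left(\tau R/\sqrt n\right)^{1+\nu}+\delta\le F(y)-\tau\eta/2.$$

Thus the short steps together lower $F(y)$ by at least $3n\tau\eta\ge3\eta$. The stage then ends with $F(y)\le f_*+\eta$, a contradiction. ●

---

² As usual, differentiability is needed only at $y_0$ and at the points produced by mirror steps. In particular, the entropy on the simplex is allowed.

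## 3. A universal level method with an inexact oracle

To apply Proposition 2 repeatedly we need a first point. It is found by a line search that uses the single gradient $G(y_0)$.

**Start $(\eta)$.** Put

$$c_j=F(y_0)-j\eta/2,\qquad u_0=y_0,\qquad u_j=P(y_0;\ell_{y_0},c_j)\quad(j\ge1).$$

Call $j$ *good* if $u_j$ is defined and $F(u_j)\le c_j+\eta/2$, and *bad* otherwise. The index $0$ is good. Test $j=1,2,4,\dots$ until a bad index appears. Then bisect, keeping a good left end and a bad right end, until the ends are $j$ and $j+1$. Return $y=u_j$.

**Proposition 3.** *The start always terminates. If $(1,\eta)$ is admissible, it returns a point with $F(y)\le f_*+\eta$.*

**Proof.** We have $F\ge f_*-\delta$ and $c_j\to-\infty$, so all large indices are bad and the search terminates.

Let $(1,\eta)$ be admissible. If $i\ge1$ and $c_i>f_*$, then by Proposition 1 the point $u_i$ is defined and $\|u_i-y_0\|\le R$. Hence

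$$F(u_i)\le f(u_i)\le c_i+L_\nu R^{1+\nu}+\delta\le c_i+\eta/2,$$

so $i$ is good. The bad index $j+1$ must therefore have $c_{j+1}\le f_*$. Since $j$ is good,

$$F(u_j)\le c_j+\eta/2=c_{j+1}+\eta\le f_*+\eta.\quad ●$$

For $n$ a power of two, define the *run* $A(n,\eta)$ recursively:

- $A(1,\eta)$ is Start $(\eta)$.
- For $n\ge2$, $A(n,\eta)$ applies Stage $(n,\eta)$ to the output of $A(n/2,4\eta)$.

**The method** performs the runs $A(n,\varepsilon/2)$ for $n=1,2,4,\dots$. Its current answer $\hat y$ is the output with the least $F$ among the completed runs.

An *iteration* is one step (5) or one start, so it uses exactly one gradient. As in [3, 5], a line search belongs to the iteration in which it occurs. Function values are counted after the theorem.

**Theorem 1.** *Let $p\in[0,1]$ and $\varepsilon>0$. Suppose that (3) holds for some $\nu\in[0,1]$, and that a real number $N\ge1$ satisfies*

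$$N\ge\left(\frac{8L_\nu R^{1+\nu}}{\varepsilon}\right)^{\frac{2}{1+2p\nu+\nu}},\qquad \delta\le\frac{\varepsilon}{32N^p}.\tag{8}$$

*Then $f(\hat y)-f_*\le\varepsilon$ after at most $56N$ iterations and at all later times. The method uses none of $\nu$, $L_\nu$, $R$, $\delta$, $N$. In particular, it satisfies (2).*

**Proof.** If $(n,\eta)$ is admissible, then so is $(n/2,4\eta)$, because halving $n$ multiplies the left side of (6) by at most $2^\gamma\le4$. By induction, with Proposition 3 as the base and Proposition 2 as the step, every run $A(n,\eta)$ with an admissible pair returns a point with $F(y)\le f_*+\eta$.

Let $n$ be the power of two in $[N,2N)$. By (8), both terms on the left of (6) are at most $\varepsilon/8$, so $(n,\varepsilon/2)$ is admissible. Once this run is complete,

$$f(\hat y)\le F(\hat y)+\delta\le f_*+\varepsilon/2+\delta\le f_*+\varepsilon.$$

Any run $A(m,\cdot)$ takes at most $1+7(2+4+\dots+m)<14m$ iterations. The runs with $m\le n$ therefore take fewer than $28n<56N$.

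To obtain (2), take $N=1+\inf_\nu(8L_\nu R^{1+\nu}/\varepsilon)^{2/(1+2p\nu+\nu)}$ and $N_p(\varepsilon)=56N$. ●

In [1] a Hölder problem is also described through a $(\delta,L)$-oracle whose constant depends on the requested error and satisfies $L\le\delta(L_\nu/\delta)^{2/(1+\nu)}$. Theorem 1 covers this description too. Take $\delta=\varepsilon/(32N^p)$ and apply the theorem with exponent $1$ and $L_1=L/2$. Condition (8) becomes $4LR^2/\varepsilon\le N^{1+p}$, and

$$\frac{4LR^2}{\varepsilon N^{1+p}}\le\frac18\left(\frac{32L_\nu R^{1+\nu}}{\varepsilon N^{\gamma}}\right)^{\frac{2}{1+\nu}}.$$

So $N^\gamma\ge32L_\nu R^{1+\nu}/\varepsilon$ suffices, which is again (2).

Let us also count all oracle calls under (8). A step (5) makes at most two. There are at most $2+\log_2N$ starts, each with $\eta\ge\varepsilon/2$. In each of them a good index satisfies $j\le1+2(\Delta+\delta)/\eta$, where $\Delta=f(y_0)-f_*$. The total number of calls is therefore³

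$$O\big(N+\ln(2N)\ln(2+\Delta/\varepsilon)\big).\tag{9}$$

---

³ For general $Q$, no deterministic method has a number of calls bounded in terms of $N$ alone. In the Euclidean plane take $Q=\{(s,t):s\ge0,\ t\le\ln(1+s)\}$, $f=-t+\max\{s/a-1,0\}$, $y_0=0$ and $\varepsilon=1$. Then $L_0R\le\sqrt2$ for all $a>0$, while $f_*=-\ln(1+a)$. For large $a$, a method with a fixed number of calls sees only the function $-t$, so its answer does not depend on $a$.

## 4. Concluding remarks

The projections require no oracle calls. By the Lagrange multiplier rule, $P(z;\ell_x,c)$ is the mirror step

$$z(\lambda)=\arg\min_{u\in Q}\{\lambda\langle G(x),u\rangle+V(u,z)\}$$

for some $\lambda\ge0$. If $\ell_x(z)\le c$, we can take $\lambda=0$. Otherwise, in the Euclidean case with $Q=E$, we have $\lambda=(\ell_x(z)-c)/\|G(x)\|^2$. Deciding whether the projection is defined requires $\inf_Q\ell_x$. This is explicit for a ball, a simplex, and the set $\{y:y\ge\bar y\}$ of the transport models.

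In general $\lambda$ need not be found exactly. The continuous function $\ell_x(z(\lambda))$ decreases from $\ell_x(z)$ towards $\inf_Q\ell_x$. So when $\ell_x(z)>c$, doubling and bisection find in finitely many mirror steps a $\lambda$ with $c'=\ell_x(z(\lambda))\in[c,c+\eta/4]$. Then $z(\lambda)=P(z;\ell_x,c')$, and Proposition 1 still applies. Replacing $\eta/2$ by $\eta/4$ in (6) absorbs the raised level in Propositions 2 and 3. The only effect on Theorem 1 is that the constants $8$ and $32$ double.

The analysis in [5] also treats composite terms, errors in the prox-mapping and a stopping criterion. These are not part of (2) and are not considered here. Nor do we claim a practical advantage over that method.

Finally, the proof shows where both conditions in (2) come from. The point $z$ usually moves by at most $R/\sqrt n$, so the linear model is used at distance at most $\tau R/\sqrt n$, where it promises a decrease of order $\tau\varepsilon$. With $\tau=n^{-p}$, the bound on the number of iterations says that the Hölder remainder is smaller than this decrease. The bound on $\delta$ says the same of the oracle error.
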